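\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[title]{appendix}

\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\mathbb{E}_h}
\newcommand{\Ph}{\mathbb{P}_h}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\htau}{\widehat{\tau}}

\title{A Short Proof of Asymptotic Unbiasedness for Individual\\Treatment Effects in Panel Data With Multiple Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of \cite{tian} says that a GMM estimator of individual treatment effects in a short panel is asymptotically unbiased, given the individual's observed and unobserved characteristics. We prove this from one projection inequality, the variance of a sample mean and the Cauchy--Schwarz inequality. The proof uses no limit theorem and gives a rate. The statement needs a correction. The original argument treats instrument exogeneity, instrument relevance and a moment bound as consequences of its assumptions, and we show by counterexample that the conclusion can fail without any one of them. We therefore state these three properties as hypotheses, keeping the estimator and the conclusion. We also show when the moment bound holds or can be avoided, and cover models with more outcome regressors than factors, which the original argument does not reach.
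\end{abstract}

\section{Introduction}

Interactive fixed effects models allow selection into treatment to depend on unobserved characteristics whose effects change over time. In a short panel these characteristics cannot be estimated consistently, but some outcomes can stand in for them while other outcomes serve as instruments \citep{holtz,ikm}. \cite{tian} uses this idea with several related outcomes to estimate a treatment effect for each individual. Proposition 1 of that paper, its main result, states that the conditional bias of the estimator vanishes as the treated and control groups grow.

The original proof has two stages. It first obtains consistency of the coefficient estimates from the law of large numbers and the continuous mapping theorem. It then passes to expectations through uniform integrability and a convergence theorem for integrals. Along the way it asserts that the instruments are exogenous, that their cross moment with the regressors has full rank, and that the coefficient estimates have bounded second moments. None of these follows from the stated assumptions, and the proposition as printed is false. What we prove is the same conclusion for the same estimator, with the three assertions listed among the hypotheses.

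Our contribution is to replace both stages with one inequality. If $\delta$ is the error in the coefficient estimates, $G$ the population cross moment, and $\hg$ and $\Delta$ two centred sample means, then
\[
\nm{G\delta}\le\nm{\hg}+\nm{\Delta}\,\nm{\delta}.
\]
Leaving $\delta$ on the right-hand side avoids inverting a random matrix, so expectations can be taken at once.

This route has three benefits. First, it dispenses with probability limits, uniform integrability and the interchange of limit and expectation. Second, it bounds the bias in finite samples and does not need identically distributed shocks. Third, it gives the rate for the average treatment effect without a central limit theorem.

Section \ref{sec_theory} states the model and results and discusses earlier work. Section \ref{sec_ex} gives the counterexamples, and Section \ref{sec_con} concludes. The propositions are proved in the appendix. The first proof there is the proof of the main result, and it relies on none of the others.

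\section{Theory}\label{sec_theory}

\subsection{Set Up}

There are $K$ outcomes, $T$ periods and $N=N_1+N_0$ individuals. The $N_1$ members of group $1$ are treated after period $T_0$, and the $N_0$ members of group $0$ are never treated. Group membership is held fixed. For $d\in\{0,1\}$, the potential outcome $l$ of individual $j$ in period $s$ is
\[
Y^d_{js,l}=X_{js}'\beta^d_{s,l}+\mu_j'\lambda^d_{s,l}+\varepsilon^d_{js,l},
\]
where $X_{js}\in\mathbb{R}^r$ is observed, $\mu_j\in\mathbb{R}^f$ is not, and the coefficients are nonrandom. Fix a set $\cP$ of $P$ pretreatment periods. Stack the $KP$ outcomes, loadings and shocks of these periods as $Y_j^\cP$, $\lambda^\cP$ and $\varepsilon_j^\cP$. The following are the assumptions of \cite{tian}.\footnote{As in the original proof, independence across individuals refers to their complete records of covariates, characteristics and shocks.}

\begin{assume}\label{a1}
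Individuals are independent. The vector $(X_{j1},\dots,X_{jT},\mu_j)$ has finite fourth moments and a common distribution within each group.
\end{assume}

\begin{assume}\label{a2}
Every shock of individual $j$ has mean zero given $(X_{js},\mu_j)$, for each $s$. Shocks of different periods are independent. The covariances of the shocks do not depend on $j$, and their fourth moments are uniformly bounded.
\end{assume}

\begin{assume}\label{a3}
The $KP\times f$ matrix $\lambda^\cP$ has rank $f$.
\end{assume}

Fix a period $t>T_0$ and an outcome $k$, and suppress both indices. Thus $\tau_j=Y_j^1-Y_j^0$ is the treatment effect, and we write $H_j=(X_{jt}',\mu_j')'$. Let $X_j$ stack $X_{jt}$ and $X_{js}$, $s\in\cP$, and put
\[
Z_j=\begin{pmatrix}X_j\\Y_j^\cP\end{pmatrix},\qquad
V_j=\begin{pmatrix}X_j\\\mu_j\end{pmatrix},\qquad
u_j=\begin{pmatrix}0\\\varepsilon_j^\cP\end{pmatrix}.
\]
The model gives $Y_j^d=V_j'b^d+\varepsilon_j^d$ and $Z_j=AV_j+u_j$ for a fixed vector $b^d$ and a fixed matrix $A$. This matrix is block triangular with diagonal blocks $I$ and $\lambda^\cP$, so it has full column rank. We can therefore fix a solution $\theta^d$ of $A'\theta^d=b^d$, and then
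\begin{equation}\label{eq_reg}
Y_j^d=Z_j'\theta^d+e_j^d,\qquad e_j^d=\varepsilon_j^d-u_j'\theta^d,\qquad \E(e_j^d\mid H_j)=0.
\end{equation}

The individual of interest, $i$, may belong to either group. We write $\Ph$ and $\Eh$ for probability and expectation given $H_i=h$. Such statements concern almost every $h$, so we may suppose that the record of $i$ has finite fourth moments under $\Ph$. Norms are Euclidean for vectors and Frobenius for matrices.

\subsection{Estimation}

The instrument vector $R_j$ consists of $X_j$ and the observed outcomes other than $Y_j^\cP$ and the target outcome. Let $W^d$ be a fixed positive definite matrix. With sums running over group $d$, the estimator of \cite{tian} is
\begin{gather}
\hG^d=\frac1{N_d}\sum_jR_jZ_j',\qquad
\hth^d=\bigl(\hG^{d\prime}W^d\hG^d\bigr)^{-1}\hG^{d\prime}W^d\,\frac1{N_d}\sum_jR_jY_j^d,\label{eq_gmm}\\
\htau_i=Z_i'(\hth^1-\hth^0).\nonumber
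\end{gather}
By Assumptions \ref{a1} and \ref{a2}, $G^d=\E(R_jZ_j')$ is the same for all $j$ in group $d$. The next assumption lists the three properties that the original proof uses.

\begin{assume}\label{a4}
For $d\in\{0,1\}$:
\begin{enumerate}[label=\arabic*)]
\item $\E(R_je_j^d)=0$ for $j$ in group $d$;
\item $G^d$ has full column rank;
\item for large $N_d$, $\hth^d$ exists almost surely and $\Eh\nm{\hth^d-\theta^d}^2\le M^2$, where the constant $M$ may depend on $h$.
\end{enumerate}
\end{assume}

The main result is the following.

\begin{prop}\label{p_ite}
Under Assumptions \ref{a1}--\ref{a4}, $\E(\htau_i-\tau_i\mid H_i=h)\to0$ as $N_1,N_0\to\infty$. More precisely, this bias is $O(N_1^{-1/4})+O(N_0^{-1/4})$.
\end{prop}

\begin{remark}
\cite{tian} writes the bound in part 3) without conditioning and then applies it under the conditional law. If only the unconditional bound is assumed, our proof with $\E$ in place of $\Eh$ gives the same rate for $\E|\E(\htau_i-\tau_i\mid H_i)|$.
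\end{remark}

The result for the average effect, Proposition 2 of \cite{tian}, does not need the moment bound.

\begin{prop}\label{p_ate}
Under Assumptions \ref{a1}--\ref{a3}, \ref{a4}.1 and \ref{a4}.2,
\[
\frac1N\sum_{j=1}^N(\htau_j-\E\tau_j)=O_p(N_1^{-1/2})+O_p(N_0^{-1/2}).
\]
\end{prop}

Assumption \ref{a4}.3 is a condition on the estimator itself. The next result verifies it in normal designs and gives two ways of doing without it for general distributions.

\begin{prop}\label{p_mom}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a4}.1 hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that each record is jointly normal, that $R_j$ and $\varepsilon_j^\cP$ have nonsingular covariance matrices, and that $\dim R_j\ge\dim Z_j+2$. Then Assumption \ref{a4}.3 holds.
\item If $I/N_d$ is added to the matrix inverted in \eqref{eq_gmm}, then Assumption \ref{a4}.3 always holds. Propositions \ref{p_ite}, \ref{p_ate} and \ref{p_rank} remain valid for this ridge estimator.
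\item Under Assumption \ref{a4}.2, the unmodified estimator exists on events $\Omega$ with $\Ph(\Omega^c)=O(N_1^{-1}+N_0^{-1})$, and $\Eh(\htau_i-\tau_i\mid\Omega)=O(N_1^{-1/2}+N_0^{-1/2})$.
\end{enumerate}
\end{prop}

\subsection{Model Selection}

Since $f$ is unknown, one may well choose $KP>f$, as Assumption \ref{a3} permits. The rank claim in the original proof then fails. Indeed, Assumption \ref{a2} gives $\E(R_ju_j')=0$, so
\[
G^d=\E(R_jV_j')A',
\]
and Assumption \ref{a4}.2 forces $KP=f$. The natural relevance condition for general $KP$ is that $\E(R_jV_j')$ has full column rank, which implies
\begin{equation}\label{eq_ker}
G^dv=0\ \Longrightarrow\ A'v=0,\qquad d\in\{0,1\}.
\end{equation}
The coefficients need not be identified under \eqref{eq_ker}, but the bias still vanishes.

\begin{prop}\label{p_rank}
Let Assumptions \ref{a1}--\ref{a4} hold with \eqref{eq_ker} in place of \ref{a4}.2, and let the records be identically distributed within groups. Then $\E(\htau_i-\tau_i\mid H_i=h)\to0$ as $N_1,N_0\to\infty$.
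\end{prop}

The original proof also takes the records to be identically distributed. This extension is the only place where we use the central limit theorem.

\subsection{Related methods}

The model, the estimator and the error decomposition that opens our proof are from \cite{tian}. Our inequality is a linear form of the triangle inequality argument by which \cite{pp} obtain root-$n$ consistency. We apply it to expectations, with no prior consistency step. \cite{xwn} give finite-sample bounds for linear instrumental variables that hold with high probability.

The closest work on the model is \cite{ikm}. They point out the rank deficiency caused by surplus pretreatment outcomes, impose a relevance condition of the kind above, and estimate an average effect by regularised GMM. \cite{fi} predict the counterfactual of a single treated unit, also with regularisation, and express the error as a centred term plus a remainder that vanishes in probability. The ridge penalty in Proposition \ref{p_mom}(ii) is of the type used in these papers. Unregularised instrumental variables under rank failure were studied by \cite{phillips}.

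It is classical that the moments of two-stage least squares are limited by the degree of overidentification \citep{mariano,kinal}. Example \ref{ex_mom} and Proposition \ref{p_mom}(i) are versions of this fact. In the supplementary proofs we also borrow the negative second moment identity \citep{tv} and the device of replacing one observation by an independent copy, familiar from stability arguments \citep{be}.

\section{Counterexamples}\label{sec_ex}

Each example satisfies Assumptions \ref{a1}--\ref{a3} and two parts of Assumption \ref{a4}, and violates the conclusion of Proposition \ref{p_ite}. Throughout, $r=0$, $\cP=\{1\}$, $t=T=T_0+1$, $k=1$ and $W^d=I$. The shocks and the components of $\mu_j$ are jointly normal with mean zero and variance one, and are independent unless stated otherwise.

\begin{example}[No moments]\label{ex_mom}
Let $K=f=1$ and $T=3$, with all loadings equal to one. Then $Z_j=Y_{j1}$ and $R_j=Y_{j2}$, the instrument is exogenous, and $G^d=1$. Let $d$ be the group not containing $i$, and put $\xi=\sum_jR_jZ_j/(\sum_jR_j^2)^{1/2}$, summing over that group. Given everything except that group's shocks $\varepsilon^d_{j3}$, the error $\htau_i-\tau_i$ is normal with standard deviation $|Z_i|/|\xi|$. Given the $R_j$ and $\mu_j$, the variable $\xi$ is normal with variance one, so $\E|\xi|^{-1}=\infty$. As $\xi$ is independent of the record of $i$, we obtain $\Eh|\htau_i-\tau_i|=\infty$ for every $h$ and all sample sizes.
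\end{example}

\begin{example}[No relevance]
Let $K=f=1$ and $T=5$, with $\lambda^0_1=\lambda^1_5=1$ and all other loadings zero. The three instruments are pure noise and hence exogenous, and Proposition \ref{p_mom}(i) gives the moment bound. Both $Y_j^0$ and $Y_j^1-Z_j/2$ are centred and independent of $(Z_j,R_j)$, and $Y_j^0$ is independent of $(Z_j,R_j,\mu_j)$. For a control individual $i$, it follows that $\Eh(Z_i\hth^0)=0$ and $\Eh(Z_i\hth^1)=h/2$. Since $\Eh\tau_i=h$, the bias equals $-h/2$ in all large samples.
\end{example}

\begin{example}[No exogeneity]
Let $K=f=2$ and $T=4$, so that there are two regressors and five instruments. For both values of $d$, outcome $1$ has loading $(1,0)'$ in every period, while outcome $2$ has loading $(0,1)'$ in periods $1$ and $4$ and zero otherwise. Let $\E(\varepsilon^1_{j4,1}\varepsilon^1_{j4,2})=1/2$, as Assumption \ref{a2} allows. Both matrices $G^d$ have rank two. The equations $\E[R_j(Y_j^d-Z_j'\vartheta)]=0$ are solved by $\vartheta^0=(1,0)'$ and $\vartheta^1=(1,1/2)'$. The proofs of Propositions \ref{p_mom}(i) and \ref{p_ite}, centred at $\vartheta^d$, show that $\hth^d$ has bounded second moments and that $\Eh|Z_i'(\hth^d-\vartheta^d)|\to0$. Since $\Eh\tau_i=0$, the bias at $h=(h_1,h_2)'$ tends to $h_2/2$.
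\end{example}

\begin{remark}
The last failure is easy to prevent. If the outcomes of period $t$ are left out of $R_j$, then Assumption \ref{a4}.1 follows from Assumption \ref{a2}, and our proofs are unchanged.
\end{remark}

\section{Conclusion}\label{sec_con}

Once its three implicit hypotheses are stated, the unbiasedness result of \cite{tian} follows from the fact that an orthogonal projection does not increase length. None of the three can simply be omitted, although the rank condition can be weakened and a small ridge penalty makes the moment bound automatic.

Two questions remain. First, we have held the set $\cP$ fixed, and choosing it by cross-validation would need a separate analysis. Second, it would be useful to have simple conditions beyond normality under which the unpenalised estimator has bounded second moments.

\begin{appendices}
\section{Proofs}

We work with one group at a time, drop the superscript $d$ and write $n=N_d$. Replacing $R_j$ by $W^{1/2}R_j$, we may take $W=I$. Let $c$ be the smallest singular value of $G$, and put
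\[
\delta=\hth-\theta,\qquad \hg=\frac1n\sum_jR_je_j,\qquad \Delta=\hG-G.
\]

\begin{proof}[Proof of Proposition \ref{p_ite}]
By \eqref{eq_reg}, $\htau_i-\tau_i=Z_i'\delta^1-Z_i'\delta^0-e_i^1+e_i^0$ and $\Eh e_i^d=0$. It is thus enough to show that $\Eh|Z_i'\delta|=O(n^{-1/4})$.

Under $\Ph$, both $\hg$ and $\Delta$ are averages of $n$ independent terms with bounded second moments. Every term, except possibly that of individual $i$, has mean zero. All cross products therefore have mean zero, and for some constant $C$,
\begin{equation}\label{eq_var}
\Eh\nm{\hg}^2+\Eh\nm{\Delta}^2\le C^2/n.
\end{equation}
By \eqref{eq_reg} and \eqref{eq_gmm}, $\hG\delta$ is the orthogonal projection of $\hg$ onto the range of $\hG$. Hence
\begin{equation}\label{eq_key}
\nm{G\delta}=\nm{\hG\delta-\Delta\delta}\le\nm{\hg}+\nm{\Delta}\,\nm{\delta}.
\end{equation}
The left side is at least $c\nm{\delta}$, with $c>0$. Taking expectations and using Cauchy--Schwarz gives $\Eh\nm{\delta}\le C(1+M)/(c\sqrt n)$. Using Cauchy--Schwarz twice more,
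\[
\bigl(\Eh|Z_i'\delta|\bigr)^2\le\Eh\nm{\delta}\cdot\Eh\bigl(\nm{Z_i}^2\nm{\delta}\bigr)
\le\frac{C(1+M)}{c\sqrt n}\cdot M\bigl(\Eh\nm{Z_i}^4\bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_ate}]
If $\nm{\Delta}\le c/2$, then $\hG$ has full column rank, so the estimator exists, and \eqref{eq_key} gives
\begin{equation}\label{eq_good}
\nm{\delta}\le2\nm{\hg}/c.
\end{equation}
The bound \eqref{eq_var} also holds unconditionally, so $\delta=O_p(n^{-1/2})$ by Markov's inequality. Now average the identity
\[
\htau_j-\E\tau_j=Z_j'(\delta^1-\delta^0)+(Z_j-\E Z_j)'(\theta^1-\theta^0)
\]
over all $N$ individuals. The average of the $Z_j$ is $O_p(1)$, and the average of the last term has mean zero and variance $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_mom}]
(i) Write $\sigma(\cdot)$ for the smallest singular value. Let $B$ be an $a\times b$ matrix, $a\ge b$, whose rows are independent and normal with arbitrary means and a fixed nonsingular covariance matrix. If $\rho_l$ is the distance from column $l$ to the span of the other columns, then
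\[
\sigma(B)^{-2}\le\operatorname{tr}\bigl[(B'B)^{-1}\bigr]=\sum_l\rho_l^{-2}.
\]
Given the other columns, $\rho_l^2$ is a fixed positive multiple of a noncentral $\chi^2_{a-b+1}$ variable, which stochastically dominates the central one. Thus
\begin{equation}\label{eq_chi}
\E\,\sigma(B)^{-q}\le C_q\,\E\bigl[(\chi^2_{a-b+1})^{-q/2}\bigr],
\end{equation}
where $C_q$ depends on neither $a$ nor the means. The right side is finite for $0<q<a-b+1$, and is $O(a^{-q/2})$ as $a\to\infty$.

Let $\mathbf R$, $\mathbf X$ and $\mathbf Y$ have rows $R_j'$, $X_j'$ and $(Y_j^\cP)'$, and put $\mathbf Z=[\mathbf X\ \mathbf Y]$. Terms involving $\mathbf X$ are omitted if $r=0$. For every $q$, the variables
\[
\sqrt n/\sigma(\mathbf R),\qquad \sqrt n/\sigma(\mathbf X),\qquad \nm{\mathbf Y}/\sqrt n,\qquad \sqrt n\,\nm{\hg}
\]
are bounded in $L^q(\Ph)$ for large $n$. For the first two, delete row $i$ if it is present, which cannot increase $\sigma$, and apply \eqref{eq_chi}. For the last two, expand an even power, recalling that all but at most one of the terms of $\hg$ are centred.

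Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf R$, which contains that of $\mathbf X$. Let the columns of $Q$, chosen as a function of $\mathbf R$, be an orthonormal basis of the part of this space orthogonal to $\mathbf X$. By joint normality and Assumption \ref{a2}, $\varepsilon_j^\cP$ is independent of $(R_j,\mu_j)$. So, given all $(R_j,\mu_j)$, the bound \eqref{eq_chi} applies to $B=Q'\mathbf Y$, with $a-b=\dim R_j-\dim Z_j\ge2$. Hence $1/\sigma(B)$ is bounded in $L^{5/2}(\Ph)$.

Almost surely $\mathbf X$ and $B$ have full column rank. Then so do $\Pi\mathbf Z$ and $n\hG=\mathbf R'\mathbf Z$, and the estimator exists. Split $\delta$ into $\delta_X$ and $\delta_Y$ according to the blocks of $\mathbf Z$. From $\nm{\hG\delta}\le\nm{\hg}$, $B\delta_Y=Q'\mathbf Z\delta$ and $\mathbf X\delta_X=\Pi\mathbf Z\delta-\Pi\mathbf Y\delta_Y$, we obtain
\[
\nm{\Pi\mathbf Z\delta}\le\frac{n\nm{\hg}}{\sigma(\mathbf R)},\qquad
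\nm{\delta_Y}\le\frac{\nm{\Pi\mathbf Z\delta}}{\sigma(B)},\qquad
\nm{\delta_X}\le\frac{\nm{\Pi\mathbf Z\delta}+\nm{\mathbf Y}\,\nm{\delta_Y}}{\sigma(\mathbf X)}.
\]
H\"older's inequality now bounds $\delta$ in $L^2(\Ph)$.

(ii) The ridge estimator minimises $\nm{\hg-\hG(\vartheta-\theta)}^2+\nm{\vartheta}^2/n$ over $\vartheta$. Comparison with $\vartheta=\theta$ gives
\[
\nm{\hg-\hG\delta}^2+\nm{\hth}^2/n\le\nm{\hg}^2+\nm{\theta}^2/n.
\]
By \eqref{eq_var}, $\Eh\nm{\hth}^2\le C^2+\nm{\theta}^2$. Moreover $\nm{\hG\delta}\le2\nm{\hg}+\nm{\theta}/\sqrt n$. This quantity has second moment $O(1/n)$ and can replace $\nm{\hg}$ in \eqref{eq_key} and \eqref{eq_good}. The three proofs are otherwise unchanged.

(iii) Let $\Omega$ be the event that $\nm{\Delta}\le c/2$ in both groups. Markov's inequality and \eqref{eq_var} give the bound on $\Ph(\Omega^c)$. By \eqref{eq_good} and $\Eh e_i^d=0$,
\[
\bigl|\Eh[(\htau_i-\tau_i)1_\Omega]\bigr|\le\sum_d\frac2{c^d}\,\Eh\bigl(\nm{Z_i}\,\nm{\hg^d}\bigr)+\Eh\bigl(|e_i^1-e_i^0|1_{\Omega^c}\bigr).
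\]
Apply Cauchy--Schwarz to each term and divide by $\Ph(\Omega)$, which tends to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_rank}]
We work under $\Ph$ and show that $\Eh(Z_i'\delta)\to0$. Let $\delta^*$ be computed with the record of $i$ replaced by an independent copy from its conditional law. Then $\delta^*$ is distributed as $\delta$ and is independent of $Z_i$. Since $\Eh Z_i=A\,\Eh V_i$,
\[
\Eh(Z_i'\delta)=(\Eh V_i)'\,\Eh(A'\delta)+\Eh[Z_i'(\delta-\delta^*)].
\]
By \eqref{eq_ker}, $\nm{A'\delta}$ is at most a constant times $\nm{G\delta}$, so the first term is $O(n^{-1/2})$ by \eqref{eq_var} and \eqref{eq_key}. For any $\eta>0$, H\"older's inequality bounds the absolute value of the second term by
\[
\eta\,\Eh\nm{Z_i}+2M\bigl(\Eh\nm{Z_i}^4\bigr)^{1/4}\,\Ph(\nm{\delta-\delta^*}>\eta)^{1/4}.
\]
It remains to show that $\delta-\delta^*\to0$ in probability. We may assume that $i$ belongs to the group, since otherwise $\delta^*=\delta$.

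Let $s_j$ be the vector of entries of $(R_jZ_j'-G,\ R_je_j)$, and let $L$ be the range of its unconditional covariance matrix. Then $s_j\in L$ almost surely, and this remains true under $\Ph$ for almost every $h$. Put $U_n=n^{-1/2}\sum_js_j$, and let $U_n^*$ be the same sum after the replacement. The term of $i$ is negligible, so the central limit theorem gives $(U_n,U_n^*)\Rightarrow(U,U)$, where $U$ is a nondegenerate normal vector on $L$.

For any nonzero polynomials $\phi_n$ on $L$ of bounded degree, we claim that
\begin{equation}\label{eq_poly}
\phi_n(U_n^*)/\phi_n(U_n)\to1\quad\text{in probability}.
\end{equation}
To see this, scale each coefficient vector to have unit length. Every subsequence has a further subsequence along which $\phi_n$ converges to a nonzero polynomial $\phi$, uniformly on compact sets. Along it, $(\phi_n(U_n),\phi_n(U_n^*))\Rightarrow(\phi(U),\phi(U))$. Since $\phi(U)\ne0$ almost surely, \eqref{eq_poly} follows.

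By Cramer's rule, each coordinate $\delta_l$ is either identically zero or a ratio of two nonzero polynomials in $U_n$, of degree at most $2\dim Z_j$ and with nonrandom coefficients depending on $n$. The same ratio evaluated at $U_n^*$ is $\delta_l^*$. Applying \eqref{eq_poly} to the numerator and the denominator gives $\delta_l^*=\delta_l(1+o_p(1))$. As $\delta=O_p(1)$ by Assumption \ref{a4}.3, we conclude that $\delta-\delta^*=o_p(1)$.
\end{proof}
\end{appendices}

\end{document}
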